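\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\boldsymbol{1}}

\title{\LARGE \bf Phase locking through barrier crossings:\\ monotone consensus on the circle over rooted directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone couplings with infinite barriers force a connected bidirectional network on the circle to lock. On a directed graph the barriers can be crossed, and the known convergence argument breaks down. We show that a crossing at bounded speed, with at most two barriers per agent, conserves a chip-firing class of the graph, and we continue solutions by this conservation law. On every rooted directed graph and for all intrinsic frequencies, each initial state off the barriers then has a solution that converges to phase locking. The basin of any locked formation off the barriers is exactly its class. If the barrier positions do not sum to a multiple of $2\pi$ around any directed cycle, solutions are unique and, for almost all frequencies, the number of limit cycles equals the number of rooted spanning trees. We also characterize the rooted networks in which no crossing can occur.
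\end{abstract}

\section{INTRODUCTION}

Linear consensus does not need agents to listen to each other in pairs. Its convergence rests on positivity, and it is enough that the communication graph has a root \cite{Moreau}. On the circle, direction matters much more: sinusoidal coupling on a directed graph can produce periodic and quasi-periodic relative motion, even among identical agents \cite{Sarlette}.

Differential positivity \cite{Forni} offers a way to carry the linear theory to the circle. If every coupling function increases between two infinite barriers, the dynamics is monotone in each of the regions into which the barriers cut the torus \cite{MS}. Mostajeran, Lee, Van Goffrier and Sepulchre \cite{Target} used this to design networks that converge to a target formation. Their argument needs each region to be forward invariant, which they ensure by making every edge bidirectional. They give a directed graph on four agents in which two infinite forces cancel and a barrier is crossed, and they leave open what happens once forward invariance is lost. They also leave open the count of limit cycles for attractive coupling. This leads to the question studied here: does monotone design on the circle, like linear consensus, need only a root?

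Our answer rests on a conservation law. A crossing changes winding numbers, but it does not change a certain integer attached to each agent. These integers define an element of a finite abelian group associated with the graph Laplacian, which we call the \emph{class} of the state. Conservation is forced when speeds stay bounded and no agent meets three barriers at once, and we take it as the definition of a solution in general. For this notion of solution, on any rooted graph, we prove the following.
\begin{enumerate}
\item For all frequencies, every initial state off the barriers has a solution that converges to a locked state (Theorem~\ref{thm:conv}).
\item A locked state off the barriers attracts every solution of its class exponentially, and no other solution (Theorem~\ref{thm:basin}). The classes depend only on the graph and the barrier positions.
\item Suppose that the barrier positions do not sum to a multiple of $2\pi$ around any directed cycle, which an arbitrarily small shift of the barriers achieves. Then solutions are unique and, for almost all frequencies, there are exactly as many limit cycles as rooted spanning trees (Theorems~\ref{thm:conv} and~\ref{thm:count}).
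\end{enumerate}
We also give an exact criterion for forward invariance, and complete the count begun in \cite{Target} for bidirectional graphs.

The closest earlier result is due to Lee, Mostajeran and Van Goffrier \cite{Nodewise}. They treat rooted directed graphs by changing the coupling law: each agent applies one barrier function to an integer combination of its phase differences. No crossing can then occur, and the patterns are classified by integer vectors modulo the Laplacian lattice. We find that the same lattice governs the original edge-wise law, where it survives the crossings. Winding numbers classify phase-cohesive locked states on undirected graphs \cite{Jafarpour}, also with asymmetric couplings \cite{Delabays}, and determine the basins for monotone coupling on a ring \cite{Groisman}. The Laplacian lattice itself is familiar from chip-firing \cite{Bjorner,Baker}.

Section~\ref{sec:background} collects the background. Section~\ref{sec:consensus} develops the conservation law and the convergence theory. Section~\ref{sec:count} counts limit cycles. Section~\ref{sec:shaping} applies the results to target formations and to the example of \cite{Target}.

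\section{Monotone maps and rooted graphs}\label{sec:background}

\subsection{Monotone maps}

Vectors are ordered componentwise, and $\|\cdot\|$ is the maximum norm. A map $T$ is \emph{topical} if it preserves order and $T(x+s\one)=T(x)+s\one$ for all $s\in\R$. A topical map satisfies
\begin{equation}\label{eq:topical}
\max_i\,(Tx-Ty)_i\le \max_i\,(x-y)_i ,
\end{equation}
and so is nonexpansive. We use the following result from nonlinear Perron-Frobenius theory \cite{Sine,Nussbaum}.

\begin{theorem}\label{thm:sine}
For each $N$ there is an integer $q_N\ge1$ with the following property. If $X\subset\R^N$ is compact and $T:X\to X$ is nonexpansive in the maximum norm, then $T^{nq_N}(x)$ converges as $n\to\infty$ for every $x\in X$.
\end{theorem}

\subsection{The Laplacian lattice}

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed graph on $N\ge2$ agents, without loops or repeated edges. An edge $(i,j)$ means that $i$ measures $j$, and $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$ is the set of neighbors of $i$. An agent without neighbors is a \emph{leader}. The graph is \emph{rooted} if some agent, a root, can be reached from every agent along edges.

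The Laplacian is given by $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$. Let $\tau_r$ be the number of spanning trees directed towards $r$, and set
\[
\tau(\mathcal G)=\sum_r\tau_r,\qquad \Gamma=\Z^N/(L\Z^N+\Z\one).
\]

\begin{lemma}\label{lem:lattice}
If $\mathcal G$ is rooted, then $|\Gamma|=\tau(\mathcal G)$, and $L$ induces an invertible map on $\R^N/\R\one$.
\end{lemma}

\begin{proof}
Since $L\one=0$, the lattice $L\Z^N+\Z\one$ is generated by the first $N-1$ columns of $L$ and $\one$. By the matrix-tree theorem \cite{Tutte}, every cofactor in row $r$ of $L$ equals $\tau_r$. Expanding along the last column, these generators have determinant $\tau(\mathcal G)>0$. Both claims follow.
\end{proof}

\section{Consensus on the circle over directed graphs}\label{sec:consensus}

From now on $\mathcal G$ is rooted. We lift the phases to $\R^N$ and study
\begin{equation}\label{eq:model}
\dot\theta_i=\omega_i+\sum_{j\in\mathcal N_i}f_{ij}(\theta_j-\theta_i).
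\end{equation}
Each edge has a \emph{barrier position} $\beta_{ij}\in\R$. The function $f_{ij}$ is $2\pi$-periodic. On $(\beta_{ij},\beta_{ij}+2\pi)$ it is continuously differentiable, satisfies $f_{ij}'>0$, and increases from $-\infty$ to $+\infty$. The attractive and repulsive couplings of \cite{Target} have $\beta_{ij}=\pi$ and $\beta_{ij}=0$, respectively.

An edge is \emph{tight} at $\theta$ if $\theta_j-\theta_i\in\beta_{ij}+2\pi\Z$. The tight edges form the \emph{tight graph} on $\mathcal N$. A state is \emph{regular} if no edge is tight.

\subsection{A conservation law}

The \emph{walls} of agent $i$ are the points of $\theta_j-\beta_{ij}+2\pi\Z$, for $j\in\mathcal N_i$, counted with multiplicity. Between consecutive distinct walls, the function
\[
F_i(z;\theta)=\omega_i+\sum_{j\in\mathcal N_i}f_{ij}(\theta_j-z)
\]
decreases in $z$ from $+\infty$ to $-\infty$. We number the gaps between walls by
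\begin{align*}
n_{ij}(z;\theta)&=\Big\lfloor\frac{z-\theta_j+\beta_{ij}}{2\pi}\Big\rfloor,\\
\kappa_i(z;\theta)&=\sum_{j\in\mathcal N_i}n_{ij}(z;\theta).
\end{align*}
Write $n_{ij}^-$ and $\kappa_i^-$ for the left limits in $z$, and omit $z$ when $z=\theta_i$. Thus $n_{ij}$ records which branch of $f_{ij}$ is in use, and $\kappa_i(\theta)-\kappa_i^-(\theta)$ is the number of tight edges leaving $i$. The vector $\kappa(\theta)$ is invariant under translation along $\one$, and
\begin{equation}\label{eq:kappa}
\begin{gathered}
\kappa(\theta+2\pi m)=\kappa(\theta)+Lm\quad(m\in\Z^N),\\
\sup_\theta\|2\pi\kappa(\theta)-L\theta\|<\infty .
\end{gathered}
\end{equation}

\begin{definition}\label{def:sol}
Let $k\in\Z^N$. Agent $i$ is \emph{free} at $\theta$ if $\kappa_i^-(\theta)=k_i=\kappa_i(\theta)$, and \emph{pinched} if $\kappa_i^-(\theta)<k_i<\kappa_i(\theta)$. Let $X_k$ be the set of states at which every agent is free or pinched. A \emph{solution with label $k$} is a locally Lipschitz curve in $X_k$ such that $\dot\theta_i=F_i(\theta)$ whenever $i$ is free.
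\end{definition}

In words, agent $i$ stays in gap number $k_i$. It obeys \eqref{eq:model} while the gap is open and is carried by the walls while the gap is closed. A solution from a regular state $\theta^0$ has label $\kappa(\theta^0)$, and agrees with the classical solution for as long as it stays regular. By \eqref{eq:kappa} and Lemma~\ref{lem:lattice}, all differences $\theta_i-\theta_j$ are bounded on $X_k$.

The next result shows that the definition is forced at simple crossings, such as the one described in \cite{Target}.

\begin{proposition}\label{prop:forced}
Let $\theta(\cdot)$ be locally Lipschitz and regular at time $0$. Suppose that for almost every $t$ it is regular and satisfies \eqref{eq:model}, and that no agent ever lies on three or more walls at once. Then it is a solution with label $\kappa(\theta(0))$.
\end{proposition}

\begin{proof}
The times at which agent $i$ is off its walls form an open dense set $O$. On $O$ we have $\dot\theta_i=F_i(\theta)$, so $|F_i|$ is at most the local Lipschitz constant.

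Let $t_0\notin O$. As $t\to t_0$ in $O$, the terms of $F_i$ whose edges are not tight at $t_0$ stay bounded. Each of the other terms diverges, with positive sign when its wall is below $\theta_i(t)$ and negative sign when it is above. Hence exactly two edges leaving $i$ are tight at $t_0$, and $i$ lies between their walls at all nearby times in $O$. It follows that $(\kappa_i+\kappa_i^-)/2$ is locally constant along the curve, hence constant, and that $i$ is pinched outside $O$.
\end{proof}

The \emph{class} of a regular state is the image of $\kappa(\theta)$ in $\Gamma$. By \eqref{eq:kappa} it is well defined on the torus.

\begin{lemma}\label{lem:lift}
Two regular states of the same class have lifts with the same vector $\kappa$.
\end{lemma}

\begin{proof}
Choose lifts with $\kappa(\theta')=\kappa(\theta)+s\one$. At an agent that maximizes $\theta'_i-\theta_i$ we have $n_{ij}(\theta')\ge n_{ij}(\theta)$ for all $j\in\mathcal N_i$, so $s\ge0$. A minimizing agent gives $s\le0$.
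\end{proof}

The set $X_k$ need not be convex, and the segment between two of its points may cross many barriers. Monotonicity nevertheless holds on all of it.

\begin{lemma}\label{lem:compare}
Let $\theta$ and $\theta'$ be solutions with the same label, and suppose that the tight graph of $\theta'$ never contains a directed cycle. Then $\max_i(\theta_i-\theta_i')$ is nonincreasing and $\min_i(\theta_i-\theta_i')$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $x\le y$ be points of $X_k$ with $x_i=y_i$. Call an edge $(i,j)$ shared if it is tight at $x$ and $x_j=y_j$, so that it is also tight at $y$. Every other edge leaving $i$ satisfies $n_{ij}(y)\le n_{ij}^-(x)$. If $i$ has no shared edge, summing gives
\[
k_i\le\kappa_i(y)\le\kappa_i^-(x)\le k_i .
\]
Then $i$ is free at both points and $n_{ij}(x)=n_{ij}(y)$ for all $j\in\mathcal N_i$. Each $f_{ij}$ is thus evaluated on the same branch at both points, so $F_i(x)\le F_i(y)$.

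Put $M=\max_i(\theta_i-\theta'_i)$, $x=\theta$ and $y=\theta'+M\one$. At almost every time, $\dot M=\dot\theta_i-\dot\theta'_i$ for every maximizing agent $i$. Shared edges lead from maximizers to maximizers and form no directed cycle, so some maximizer has no shared edge. Hence $\dot M\le0$. The same argument applies with the two solutions exchanged.
\end{proof}

\subsection{Existence and convergence}

A \emph{locked state} with frequency $\Omega$ is a point $\theta^*$ such that $\theta^*+\Omega t\one$ is a solution. A \emph{limit cycle} is a regular locked state, taken on the torus and up to rotation. We allow $\Omega=0$.

A directed cycle, possibly of length two, is \emph{resonant} if its barrier positions sum to a multiple of $2\pi$. The network is \emph{nonresonant} if it has no resonant cycle. More generally, it is \emph{jam-free} if every resonant cycle contains an agent with exactly one neighbor. In a jam-free network, the tight graph of a state in $X_k$ has no directed cycle. Indeed, such a cycle would be resonant, and its agents would all be pinched and so have at least two neighbors.

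\begin{theorem}\label{thm:conv}
Let $\mathcal G$ be rooted. For every $\omega$ and every regular $\theta^0$, there is a solution on $[0,\infty)$ from $\theta^0$, with speeds at most $\|F(\theta^0)\|$, such that $\theta(t)-\Omega t\one$ converges to a locked state with frequency $\Omega$. If the network is jam-free, this is the only solution from $\theta^0$.
\end{theorem}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:compare}. For the rest, put $k=\kappa(\theta^0)$ and $V=\|F(\theta^0)\|$.

\emph{Step 1: the gaps.} The ends of gap $k_i$ are
\begin{align*}
a_i(\theta)&=\min\{z:\kappa_i(z;\theta)\ge k_i\},\\
b_i(\theta)&=\min\{z:\kappa_i(z;\theta)\ge k_i+1\}.
\end{align*}
They are topical functions of $\theta$, hence continuous. For a leader, the gap is $\R$. Agent $i$ is free exactly when $a_i<\theta_i<b_i$, and pinched exactly when $a_i=\theta_i=b_i$.

We need the following closure property.

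$(*)$ Let $x^n\to x$ and $z^n\to z$, with $a_i(x^n)<z^n<b_i(x^n)$ and $|F_i(z^n;x^n)|\le V$. If $a_i(x)<b_i(x)$, then $a_i(x)<z<b_i(x)$.

Indeed, suppose that $z=a_i(x)$. The term of $F_i$ belonging to the nearest wall below $z^n$ tends to $+\infty$. The walls above $z^n$ stay a fixed distance away, so all terms are bounded below. This contradicts the bound on $F_i$. The case $z=b_i(x)$ is symmetric.

\emph{Step 2: a monotone scheme.} For $h>0$ define $T_h:\R^N\to\R^N$ as follows. If $a_i(x)=b_i(x)$, let $(T_hx)_i$ be this point. Otherwise let it be the unique $z\in(a_i(x),b_i(x))$ with
\[
z-hF_i(z;x)=x_i .
\]
The map commutes with translation along $\one$. To see that it preserves order, let $x\le y$ and suppose that $(T_hy)_i<z<(T_hx)_i$ for some $z$. Then
\[
a_i(x)\le a_i(y)<z<b_i(x)\le b_i(y),
\]
so $\kappa_i(z;x)=\kappa_i(z;y)$. Since $n_{ij}(z;y)\le n_{ij}(z;x)$ for each $j$, these integers agree term by term, and so $F_i(z;x)\le F_i(z;y)$. This gives the contradiction
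\[
y_i<z-hF_i(z;y)\le z-hF_i(z;x)<x_i .
\]
Thus $T_h$ is topical.

\emph{Step 3: existence.} Let $\theta^n=T_h^n\theta^0$. Since $F_i$ is nonincreasing in $z$ on the gap, $\theta_i^1-\theta_i^0$ lies between $0$ and $hF_i(\theta^0)$. By \eqref{eq:topical}, every step has norm at most $hV$. The piecewise linear curves through the points $(nh,\theta^n)$ are therefore $V$-Lipschitz. Along a sequence $h\to0$ they converge locally uniformly to a curve $\theta(t)$, which satisfies $a_i\le\theta_i\le b_i$.

If gap $k_i$ is closed at time $t$, agent $i$ is pinched. If it is open, then for small $h$ and $nh$ near $t$,
\[
\theta_i^{n+1}-\theta_i^n=hF_i(\theta_i^{n+1};\theta^n).
\]
By $(*)$, agent $i$ is free at time $t$. So $F_i$ is continuous nearby, and summing and passing to the limit gives $\dot\theta_i=F_i(\theta)$. Hence $\theta$ is a solution. It also inherits from \eqref{eq:topical} that, for each $s\ge0$,
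\begin{equation}\label{eq:shift}
\begin{aligned}
&\max_i\,[\theta_i(t+s)-\theta_i(t)]\ \text{is nonincreasing in }t,\\
&\min_i\,[\theta_i(t+s)-\theta_i(t)]\ \text{is nondecreasing in }t.
\end{aligned}
\end{equation}

\emph{Step 4: convergence.} Let $M(s)$ and $m(s)$ be the maximum and minimum in \eqref{eq:shift} at $t=0$. Then $M$ is subadditive and $m$ is superadditive. Moreover $M-m$ is bounded, because phase differences are bounded on $X_k$. By Fekete's lemma, $M(s)/s$ and $m(s)/s$ have a common limit $\Omega$, and $m(s)\le\Omega s\le M(s)$. Therefore $x(t)=\theta(t)-\Omega t\one$ is bounded.

By \eqref{eq:shift}, for each $\sigma>0$ the map $x(t)\mapsto x(t+\sigma)$ is well defined and nonexpansive. It extends to the compact closure of the trajectory. Theorem~\ref{thm:sine} with $\sigma=s/q_N$ shows that $x(ns)$ converges as $n\to\infty$, for every $s>0$. Since $x$ is Lipschitz and $s$ can be arbitrarily small, $x(t)$ converges to a point $\theta^*$.

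If gap $k_i$ is closed at $\theta^*$, agent $i$ is pinched there. Otherwise $i$ is free for all large $t$, and by $(*)$ it is free at $\theta^*$. Then $\dot x_i\to F_i(\theta^*)-\Omega$, and this limit must be zero. Thus $\theta^*$ is locked.
\end{proof}

\begin{remark}
A root is necessary. Without one, two disjoint groups of agents ignore all others, and adding a constant to the frequencies in one group changes its velocity without affecting the other.
\end{remark}

\subsection{Basins of attraction}

The next theorem makes no assumption on the barrier positions. It applies to all solutions, whether or not they are unique.

\begin{theorem}\label{thm:basin}
Let $\mathcal G$ be rooted and let $\theta^*$ be a regular locked state with frequency $\Omega$. There are $K,\nu>0$ such that every solution with label $\kappa(\theta^*)$ satisfies
\[
\|\theta(t)-\theta^*-(\Omega t+\phi)\one\|\le Ke^{-\nu t}
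\]
for some $\phi\in\R$. Consequently, a solution from a regular state converges to this limit cycle if and only if it starts in the class of $\theta^*$. Each class contains at most one limit cycle.
\end{theorem}

\begin{proof}
Subtracting $\Omega$ from all frequencies, assume that $\Omega=0$. Put $k=\kappa(\theta^*)$ and $v=\theta-\theta^*$. By Lemma~\ref{lem:compare}, the intervals $[\min_i v_i(t),\max_i v_i(t)]$ are nested. Their length $W(t)$ is at most a constant $\bar W$ that does not depend on the solution. We show that $W$ decays exponentially.

Let $\Delta_{ij}=\theta_j^*-\theta_i^*$, and let $2\delta$ be the least distance, over all edges, from $\Delta_{ij}$ to $\beta_{ij}+2\pi\Z$. On the branch through $\Delta_{ij}$, set $g_{ij}(s)=f_{ij}(\Delta_{ij}+s)-f_{ij}(\Delta_{ij})$. The ratio $g_{ij}(s)/s$ is continuous and positive, and diverges at both ends of the branch. So there are $0<c\le C$ such that $|g_{ij}(s)|\ge c|s|$ on the whole branch and $|g_{ij}(s)|\le C|s|$ for $|s|\le\delta$.

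Fix $t_0$ and put $e_i(t)=\max_jv_j(t_0)-v_i(t)$, which is nonnegative for $t\ge t_0$. Suppose that $e_i<\delta$. Then $v_j-v_i<\delta$, so $n_{ij}^-(\theta)\ge n_{ij}(\theta^*)$ for all $j\in\mathcal N_i$. Summing gives $\kappa_i^-(\theta)\ge k_i$. Hence $i$ is free and uses the same branches as at $\theta^*$. With $\lambda=NC$ we obtain
\begin{equation}\label{eq:e}
\dot e_i=-\sum_{j\in\mathcal N_i}g_{ij}(e_i-e_j)\ge-\lambda e_i+c\sum_{j\in\mathcal N_i}e_j
\end{equation}
whenever $e_i<\delta$. The same lower bound holds, by the mirror argument, for $e_i(t)=v_i(t)-\min_jv_j(t_0)$.

Let $r$ be a root. For one of these two choices of $e$ we have $e_r(t_0)\ge W(t_0)/2$. Put
\[
\eta=e^{-\lambda N}\min\{W(t_0)/2,\delta\},\qquad \gamma=\frac c\lambda(1-e^{-\lambda})<1 .
\]
We apply scalar comparison to \eqref{eq:e}, which is valid because the comparison functions do not exceed $\delta$. First, $e_r\ge\eta$ on $[t_0,t_0+N]$. Then, by induction, an agent with a path of length $\ell$ to $r$ satisfies $e_i\ge\gamma^\ell\eta$ on $[t_0+\ell,t_0+N]$. Therefore
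\[
W(t_0+N)\le W(t_0)-\gamma^N\eta .
\]
Since $W\le\bar W$, this is a contraction by a fixed factor, and the estimate follows.

By Lemma~\ref{lem:lift}, the estimate covers every solution that starts in the class of $\theta^*$. Conversely, a solution converging to the limit cycle is eventually regular and in its class, and the class is conserved.
\end{proof}

In particular, all crossings in the basin of a limit cycle are over after a time that does not depend on the initial state.

\subsection{Forward invariance without bidirectionality}

A \emph{sink} of the tight graph is an agent with no tight edge leaving it. Components are taken with directions ignored.

\begin{theorem}\label{thm:invariance}
Let $\mathcal G$ be rooted and fix the couplings. The regular set is forward invariant for every $\omega$ if and only if, at every state, each component of the tight graph contains at most one sink.
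\end{theorem}

\begin{proof}
Suppose that a solution from $\theta^0$ first leaves the regular set at $\theta^1$, and put $u=\theta^0-\theta^1$. For an edge that is not tight at $\theta^1$, we have $n_{ij}(\theta^0)=n_{ij}(\theta^1)$. For a tight edge, $n_{ij}(\theta^0)$ equals $n_{ij}(\theta^1)$ if $u_j<u_i$, and $n_{ij}(\theta^1)-1$ if $u_j>u_i$. So every pinched agent has tight edges of both kinds. Starting from a pinched agent, follow tight edges along which $u$ decreases until a sink is reached, and do the same with $u$ increasing. This gives two distinct sinks in one component.

Conversely, suppose that at $\theta^1$ two sinks are joined by a simple path $p=i_0,\dots,i_m=q$ of tight edges, in either direction. Choose $\rho,V>0$ such that $|F_p-\omega_p|\le V$ and $|F_q-\omega_q|\le V$ whenever $\|\theta-\theta^1\|\le4\rho$. Write $u=\theta-\theta^1$, and choose a regular initial state $\theta^0$ at which $\|u\|\le\rho$ and $u_{i_0}<\dots<u_{i_m}$. Enlarge $V$ so that $\|F(\theta^0)-\omega\|\le V$. None of these choices depends on $\omega$.

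Now take $\omega_p=2V$, $\omega_q=-2V$ and all other frequencies zero. Suppose that the solution stays regular. By Theorem~\ref{thm:conv} its speeds are at most $3V$, so $\|u\|\le4\rho$ for $t\le\rho/V$. During this time $\dot u_p-\dot u_q\ge2V$, and so $u_p\ge u_q$ at its end. Two consecutive agents of the path must therefore have equal values of $u$ at some time. The edge between them is then tight, a contradiction.
\end{proof}

\begin{remark}
For the bidirectional networks of \cite{Target}, a component with an edge has no sink, so the criterion holds. It also holds if every agent has at most one neighbor. For repulsive coupling it says that no connected induced subgraph has two sinks, which is true of every tournament.
\end{remark}

\section{Counting limit cycles}\label{sec:count}

\subsection{Directed graphs}

Let $R$ be the number of elements of $\Gamma$ that occur as the class of a regular state. It depends only on the graph and the barrier positions.

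\begin{theorem}\label{thm:count}
Let $\mathcal G$ be rooted and fix the couplings.
\begin{enumerate}
\item For every $\omega$ there are at most $R\le\tau(\mathcal G)$ limit cycles.
\item If the network is jam-free, then for Lebesgue almost every $\omega$ there are exactly $R$ limit cycles. Every solution from a regular state converges exponentially to the one in its class.
\item If the network is nonresonant, then $R=\tau(\mathcal G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:basin} and Lemma~\ref{lem:lattice}.

For the second, Theorem~\ref{thm:conv} gives a locked state in $X_k$ whenever $k$ is the label of a regular state. By Theorem~\ref{thm:basin}, it suffices to show that for almost every $\omega$ all locked states are regular.

Consider a locked state that is not regular. Let $H$ be its tight graph and $\mathcal F$ its set of free agents, which are the sinks of $H$. Since $H$ has no directed cycle, every component contains a sink. For the same reason, some pinched agent has all its tight edges ending at sinks, and it has at least two such edges. So $H$ has at most $|\mathcal F|-1$ components. The states on the torus with tight graph $H$, taken up to rotation, therefore form a manifold $Z_H$ of dimension at most $|\mathcal F|-2$. The locking equations
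\[
\omega_i=\Omega-\sum_{j\in\mathcal N_i}f_{ij}(\theta_j-\theta_i),\qquad i\in\mathcal F,
\]
place $(\omega_i)_{i\in\mathcal F}$ in the image of $Z_H\times\R$ under a $C^1$ map. This image is a null set in $\R^{\mathcal F}$, and there are finitely many graphs $H$.

For the third statement, fix $k\in\Z^N$ and consider the boxes
\[
B(\theta)=\prod_i\,[\kappa_i^-(\theta),\kappa_i(\theta)].
\]
On $\R^N/\R\one$, where $L$ is invertible, the set-valued map
\[
\theta\mapsto\theta+2\pi L^{-1}\big(k-B(\theta)\big)
\]
has nonempty compact convex values and a closed graph. Its range is bounded by \eqref{eq:kappa}. Kakutani's fixed point theorem gives $\theta$ and $s\in\R$ with $k+s\one\in B(\theta)$. By nonresonance, the tight graph of $\theta$ has no directed cycle. It therefore has a sink $i$, and $k_i+s=\kappa_i(\theta)$ shows that $s$ is an integer.

List the agents so that tight edges point to earlier agents. In this order, choose distinct real numbers $u_i$ such that exactly $k_i+s-\kappa_i^-(\theta)$ of the tight edges $(i,j)$ have $u_j<u_i$. This is possible because the required number lies between zero and the number of tight edges leaving $i$. For small $\epsilon>0$, the state $\theta+\epsilon u$ is regular and has $\kappa=k+s\one$. Thus every element of $\Gamma$ occurs.
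\end{proof}

For example, a nonresonant network on the complete directed graph has exactly $N^{N-1}$ limit cycles for almost all frequencies, whatever the shapes of its coupling functions.

\subsection{Bidirectional graphs}

The networks of \cite{Target} are resonant, since the two directions of an edge form a resonant cycle. There, each region of the torus contains exactly one limit cycle. The number of regions is known in the repulsive case \cite{Greene,Develin}. The general count is a direct application of the theory of toric arrangements \cite{Ehrenborg}, and we include the short argument.

\begin{proposition}\label{prop:bidirectional}
Let $\mathcal G$ be connected and undirected, with each edge attractive or repulsive. The number of regions is
\begin{equation}\label{eq:regions}
\sum_A(-1)^{|A|-N+1},
\end{equation}
where $A$ ranges over the connected spanning edge sets in which every cycle has an even number of attractive edges. For the complete graph with attractive coupling, this is the number of ordered partitions of a set of $N-1$ elements.
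\end{proposition}

\begin{proof}
Set $\theta_1=0$. The lifted regions are bounded convex polytopes, and a generic linear function has a unique lowest vertex on each. Modulo $2\pi$, the vertices are the states in $\{0,\pi\}^N$ whose tight graph $H$ is connected. Near such a vertex, the barriers form the graphic arrangement of $H$. By \cite{Greene}, a generic linear function is positive on exactly $|\mu|$ of its regions, where $\mu$ is the top M\"obius number of the arrangement. By Whitney's formula, $|\mu|$ is the sum of $(-1)^{|A|-N+1}$ over the connected spanning edge sets $A$ of $H$. A connected spanning edge set is tight at exactly one vertex if it satisfies the parity condition, and at none otherwise. This proves \eqref{eq:regions}.

For the attractive complete graph, $A$ ranges over the connected bipartite graphs. Properly two-colored graphs, weighted by $(-1)^{|A|}$, have exponential generating function $2e^x-1$, since the weights cancel unless all vertices have one color. A connected bipartite graph has two colorings. By the exponential formula, the numbers of regions have generating function $-\frac12\log(2e^{-x}-1)$. Its derivative is $1/(2-e^x)$, the generating function of ordered set partitions.
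\end{proof}

For $N=2,3,4,5$ the attractive complete graph thus has $1,3,13,75$ limit cycles.

\section{Target formations on directed graphs}\label{sec:shaping}

Theorem~\ref{thm:basin} extends the design method of \cite{Target} to every rooted graph, with the same coupling types and an exact description of the basin.

\begin{corollary}
Let $\mathcal G$ be rooted. Let $\theta^*$ be a formation with $\Delta_{ij}=\theta_j^*-\theta_i^*\notin\pi\Z$ on every edge. Let $\bar\omega$ equal the frequency of the leader, if there is one, and differ from the frequencies of all other agents. Then each directed edge can be given an attractive or repulsive coupling so that $\theta^*$ is a limit cycle with frequency $\bar\omega$. Its basin among regular initial states is exactly its class, and convergence is exponential. It attracts all regular initial states if and only if $R=1$.
\end{corollary}

\begin{proof}
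The numbers $\tan(\Delta_{ij}/2)$ and $-\cot(\Delta_{ij}/2)$ have opposite signs. So a positive multiple of $\tan(\alpha/2)$ or of $-\cot(\alpha/2)$ takes the value $(\bar\omega-\omega_i)/|\mathcal N_i|$ at $\alpha=\Delta_{ij}$. With these couplings $\theta^*$ is a regular locked state, and Theorem~\ref{thm:basin} applies.
\end{proof}

Whether an initial state reaches the target can therefore be decided without simulation. By Lemma~\ref{lem:lift}, it does so exactly when $Lm=\kappa(\theta^0)-\kappa(\theta^*)$ has an integer solution $m$.

\subsection{The barrier-crossing example}

In the example of \cite{Target}, all couplings are repulsive and
\[
\mathcal N_1=\{3,4\},\qquad \mathcal N_2=\{1\},\qquad \mathcal N_3=\mathcal N_4=\{2\}.
\]
When $\theta_1=\theta_3=\theta_4$ and agent 2 is elsewhere, agents 3 and 4 are sinks of one component. So crossings occur for some frequencies, by Theorem~\ref{thm:invariance}. Both directed cycles pass through agent 2, which has one neighbor. Hence the network is jam-free and solutions from regular states are unique.

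Here $(\tau_1,\dots,\tau_4)=(1,2,1,1)$, and $k\mapsto\sum_i\tau_ik_i$ identifies $\Gamma$ with $\Z/5\Z$. At a regular state,
\[
\sum_i\tau_i\kappa_i=(n_{13}+n_{32}+n_{21})+(n_{14}+n_{42}+n_{21}).
\]
Each bracket is the winding number of a triangle and equals $-1$ or $-2$. There are four regions but only three classes. A crossing exchanges the winding numbers $(-1,-2)$ and $(-2,-1)$, and conserves their sum. For almost all frequencies the network therefore has exactly three limit cycles, and every solution from a regular state converges to one of them. After a nonresonant shift of the barriers, the number becomes five.

\section{Conclusion}

Monotone design on the circle does not depend on forward invariance. When solutions are continued so that each agent keeps its gap, a root is enough for phase locking, and a chip-firing class takes the place of the winding numbers. The class determines the basin of each limit cycle. For nonresonant barriers and almost all frequencies, the limit cycles are counted by rooted spanning trees.

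Some questions remain. We do not treat continuations in which a pinched agent is ejected at unbounded speed, and we do not claim that truncated barriers reproduce the solutions of Definition~\ref{def:sol}. For directed networks that are not jam-free, Theorem~\ref{thm:basin} and the existence part of Theorem~\ref{thm:conv} apply, but we prove neither uniqueness of solutions nor an exact count of limit cycles.

\end{document}
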